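# A Memory Law for Continual Learning on Long-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a Continual Learning (CL) algorithm can solve Long-Tailed Recognition (LTR), in a $d$-dimensional Gaussian model whose classes share a low-rank representation. Call a class with $n$ samples *early* if $n$ times the number of samples seen so far is below $d$. We prove that each early class either occupies $d/n$ bits of memory or is lost, while all other classes fit in the memory of one model. This gives matching upper and lower bounds on the balanced test error for arbitrary class orders, task sizes and memory budgets. The thresholds match up to factors polynomial in the rank, which can be logarithmic, and the upper bound needs a mild regularity condition on the counts. It follows that Head-to-Tail learning with the memory of one model succeeds essentially whenever joint training does. At imbalance factor $\mathrm{IF}$, reversing the order can multiply the number of lost classes by $\mathrm{IF}^2$ and the required memory by $\mathrm{IF}^3$. For continuous class-count profiles we obtain the exact limiting error. The lower bound holds for all algorithms and rests on a new data-processing inequality for spiked matrices.

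## 1 Introduction

In a long-tailed dataset, Head classes have many samples and Tail classes have few, yet all classes count equally at test time. Molahasani, Greenspan and Etemad [1] propose to sort the classes by size and give them to a continual learner, a framework they call CLTR. They show that a CL objective bounds the balanced training loss, and they observe that reversing the Head-to-Tail order reduces accuracy sharply.

That bound does not involve the class counts or the amount of stored information. It therefore leaves the central question open: *How much balanced test accuracy is lost by learning a long-tailed dataset sequentially, and how does the loss depend on order and memory?*

We answer this question in a model where the Head helps the Tail through a shared representation. A class that arrives after the representation is learnable can be reduced to a short prototype. For a class that arrives earlier, the learner cannot tell which directions will matter. We locate the boundary between these cases and find the price of the second.

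Our contributions are the following.

① **Lower Bound for All Learners:** An early class with $n$ samples costs $d/n$ bits, even if classes are compressed jointly (Theorem 3.6).

② **Matching Learner:** An explicit one-pass algorithm attains the resulting trade-off between memory and forgetting (Theorem 3.8).

③ **Guarantees for the Head-to-Tail Order:** It reaches the sample threshold of joint training with the memory of one model, and no other order is essentially better (Corollary 3.9).

④ **Exact Consequences:** We derive the limiting error for continuous profiles, and the $\mathrm{IF}^2$ and $\mathrm{IF}^3$ separations (Corollaries 4.1 and 4.2).

## 2 Related Work

Chen, Papadimitriou and Peng [2] construct hypothesis classes for which CL needs memory linear in the number of tasks. Their tasks supply unlimited samples, so class size plays no role.

The closest results concern memorization. Building on Brown et al. [3], Feldman, Kornowski and Lyu [4] show that a cluster with $n$ samples forces about $d/n$ bits into the final model. Brown, Bun and Smith [5] prove a similar streaming bound even when the final model is small. The rate $d/n$ thus comes from this line of work. Its clusters are independent, however, so one class cannot lower the cost of another. Our classes are dependent, and the problem is to determine which of them pay. Appendix A covers further work and the sources of our tools.

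## 3 Proposed Approach

### 3.1 Training on Long-Tailed Streams

Number the $K$ classes in order of arrival. Class $k$ has $n_k\ge1$ samples, $N=\sum_k n_k$, and $\mathrm{IF}=n_{\max}/n_{\min}$. The classes arrive in $T=K/q$ tasks of $q\ge1$ classes each. Let $t(k)$ be the task of class $k$, and let $N_t$ be the number of samples in the first $t$ tasks.

**Assumption 3.1 (shared representation).** The matrix $U\in\mathbb R^{d\times r}$ has independent $\mathcal N(0,1/d)$ entries, and each class has an independent uniform code $z_k\in\{\pm1\}^r$. Both are unknown to the learner. Given these, the training and test samples of class $k$ are independent draws from
$$\mathcal N(\sqrt\lambda\,Uz_k,\;I_d).$$
Here $\lambda$ is a sufficiently large absolute constant. The rank satisfies $C_0\ln(dN)\le r\le\sqrt d$, where $C_0$ is sufficiently large in terms of $\lambda$.

We write $\Gamma=r^8$ for the slack in our bounds. It is polylogarithmic when $r$ is logarithmic. The true model has $r(d+K)$ parameters, so we call $\Gamma(d+K)$ bits *the memory of one model*.

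**Definition 3.2.** An *$M$-bit continual learner* computes a state $S_t\in\{0,1\}^M$ from $S_{t-1}$ and the labeled data of task $t$. From $S_T$ it produces a classifier $\varphi:\mathbb R^d\to[K]$. It knows the counts, and it has free randomness and unlimited workspace within a task. Its *balanced error* is $\frac1K\sum_k\Pr[\varphi(x_k)\ne k]$, where $x_k$ is a test sample of class $k$ and the probability is over all randomness. Let $\mathrm{err}^*(M)$ be the infimum over such learners.

The state includes everything a CL method retains, such as weights, teachers, Fisher matrices and replay buffers. Two requirements hold in every order.

**Proposition 3.3.** *Under Assumption 3.1,*
$$1-\mathrm{err}^*(M)\le\frac2K+\min\Big\{\frac MK,\ \frac{\lambda rM}{d},\ \frac{\lambda^2r^2N}{d}\Big\}.$$
*The proof is in Appendix C.2.*

Up to powers of $r$, accurate recognition therefore needs $M\ge d+K$, and even joint training needs $N\ge d$. We characterize the error in the remaining range.

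### 3.2 The Cost of Early Classes

**Definition 3.4.** For $\theta>0$, the set of *$\theta$-early* classes is
$$\mathcal E(\theta)=\{k:\ n_kN_{t(k)}\le\theta d\}.$$
The *cost* of class $k$ is $d/n_k$. For a budget $B\ge0$, let
$$\Phi(\theta,B)=\frac1K\min\Big\{|\mathcal E(\theta)\setminus\mathcal J|:\ \mathcal J\subseteq\mathcal E(\theta),\ \sum_{k\in\mathcal J}\frac d{n_k}\le B\Big\}.$$

Thus $\Phi$ is the fraction of classes that are early and do not fit in the budget.

Early classes share $U$, so a learner might compress them jointly and decode them once later tasks reveal $U$. The following inequality rules out any substantial gain of this kind.

**Lemma 3.5.** *Let $u\sim\mathcal N(0,I_d/d)$, let $z$ be uniform on $\{\pm1\}^h$, and let $G,g$ be standard Gaussian, all independent. For $\nu\ge1$ and $s\ge0$, put*
$$Y=\sqrt\nu\,uz^\top+G,\qquad v=\sqrt s\,u+g,\qquad \delta=\nu(s+\nu h)/d.$$
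*If $\delta\le1/400$, every randomized function $S\in\{0,1\}^M$ of $(Y,v)$ satisfies*
$$I(z;S,u)\le C\Big(\frac{\nu M}{d}+\nu\ln d+h\delta\Big)$$
*for an absolute constant $C$. The proof is in Appendix C.1.*

**Theorem 3.6.** *Under Assumption 3.1, for every stream and every $M\ge d$,*
$$\mathrm{err}^*(M)\ge(1-1/r)\,\Phi(1/\Gamma,\ \Gamma M).$$
*The proof is in Appendix C.2.*

### 3.3 A Matching Continual Learner

A single class reveals only one direction of $U$, however large it is. For the upper bound we therefore exclude streams in which a handful of classes hold nearly all the data.

**Assumption 3.7.** We have $K\ge r^4$. Whenever $tq\ge r^4$, deleting the $r^3$ largest classes from the first $t$ tasks leaves at least $N_t/r$ samples.

Let $L=\lceil\log_2(dN)\rceil+2$ and $m=C_1r$, with the constant $C_1$ from Appendix B. The *level* of class $k$ is the largest power of two not exceeding $n_k$. Let $Q_n(t)$ count the classes of level $n$ in the first $t$ tasks. Class $k$ is *anchored* if some level $n$ satisfies
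$$Q_n(t(k))\ge r^2\quad\text{and}\quad n\min(n,n_k)\,Q_n(t(k))\ge r^3d.\tag{1}$$
Brackets $[\cdot]$ round the entries of a vector or matrix to multiples of $1/(dK)$.

**Algorithm 1 (anchored prototypes).** The input is the stream and a set $\mathcal J$ of unanchored classes to keep.

1. **Split.** Convert each arriving class $k$, of level $n$, into four vectors $y_k^{(1)},\dots,y_k^{(4)}$ with independent standard Gaussian noise. The first three have mean $\sqrt{\lambda n/4}\,Uz_k$. The fourth has mean $\sqrt{\nu_k}\,Uz_k$, where $\nu_k=\lambda n_k/4$.

2. **Learn backbones.** For each level $n$ and each $b\in\{m,2m,4m,\dots\}$ with $b\le K$ and $n^2b\ge r^2d$, run a *chain* on the level-$n$ classes in order of arrival. Let $Y^{(i)}$ have the vectors $y_k^{(i)}$ of the current round as columns.
   - Round $0$ takes $m$ classes and sets $P=[Y^{(2)}]$.
   - Each of rounds $1,\dots,L-1$ takes the next $b$ classes. With $W$ an orthonormal basis of the column space of the previous $P$, it accumulates
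   $$F=[Y^{(1)\top}W],\qquad P=[Y^{(2)}]F,\qquad P'=[Y^{(3)}]F.$$
   - The completed chain is frozen. Its *backbone* is an orthonormal basis of $\mathrm{col}(P)$. Its *read-out* is $V=P'F^+R=[Y^{(3)}]R$, where $R$ is an orthonormal basis of $\mathrm{col}(F)$.

3. **Store prototypes.** At the end of task $t(k)$, store $f_k=[W_k^\top y_k^{(4)}]$. If $k$ is anchored, $W_k$ is the backbone of the completed chain with the largest $nb$. If $k\in\mathcal J$, $W_k$ consists of the first $\max(m,\lceil d/n_k\rceil)$ coordinate vectors. All other classes are discarded.

4. **Correct the drift.** After the last task, take the read-out $V$ of the completed chain with the largest $nb$. For each stored class, choose
$$\hat x_k\in\arg\min_{\|x\|\le1/(r\sqrt d)}\|W_k^\top Vx-f_k/\sqrt{\nu_k}\|.$$
Classify by the nearest of the estimated means $\sqrt\lambda\,V\hat x_k$.

The backbone used for class $k$ can be far from the true representation. A squared overlap of order $1/n_k$ suffices, which is why the product $n_kN_{t(k)}$ governs the problem.

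**Theorem 3.8 (memory law).** *Under Assumptions 3.1 and 3.7, let $N\ge\Gamma d$ and $M\ge\Gamma(d+K)$. Then*
$$\boxed{\ (1-1/r)\,\Phi(1/\Gamma,\ \Gamma M)\ \le\ \mathrm{err}^*(M)\ \le\ (1+1/r)\,\Phi(\Gamma,\ M/\Gamma)+e^{-r/10}.\ }$$
*Algorithm 1 attains the upper bound, with $\mathcal J$ depending only on the counts and the parameters. The proof is in Appendix C.3.*

### 3.4 General Guarantees for Head-to-Tail Learning

**Corollary 3.9.**

*(a) Under the hypotheses of Theorem 3.8, if $n_1\ge\dots\ge n_K$, then*
$$\mathrm{err}^*(M)\le\frac{2\Gamma d}{n_{\min}N}+e^{-r/10}.$$

*(b) Take any stream with $N\ge d$ and any $M\ge d+K$. Sort its counts in decreasing order and multiply them by $2\Gamma$. If the resulting stream satisfies Assumptions 3.1 and 3.7, its optimal error obeys*
$$\mathrm{err}^*_{\downarrow}(\Gamma^2M)\le(1+3/r)\,\mathrm{err}^*(M)+e^{-r/10}.$$

*The proof is in Appendix C.4.*

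By part (a) and Proposition 3.3, Head-to-Tail learning with the memory of one model has the same sample threshold as joint training, up to powers of $r$. The bound does not grow with the number of tasks. Part (b) says that this order is optimal at every memory budget, with the same kind of slack in samples and bits.

## 4 Consequences for Standard Profiles

In this section $d\to\infty$, Assumption 3.1 holds, and $r=d^{o(1)}$. Both results are proved in Appendix C.4.

**Continuous profiles.** On the scale of exponents the slack disappears.

**Corollary 4.1.** *Let $n_k=\lceil d^{f(k/K)}\rceil$ for a Lipschitz function $f:[0,1]\to[0,\infty)$, and put $\bar f(x)=\max_{[0,x]}f$. Suppose $q=o(K)$, $K=d^{\kappa+o(1)}$ and $M=d^{\mu+o(1)}$, where $\kappa>0$, $\mu>\max(1,\kappa)$ and $\kappa+\max f>1$. Then*
$$\mathrm{err}^*(M)\longrightarrow\mathrm{Leb}\{x:\ f(x)+\bar f(x)<1-\kappa\ \text{ and }\ f(x)<1+\kappa-\mu\},$$
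*provided that equality in either condition holds only on a null set.*

Consider the exponential profile used in LTR benchmarks, with counts ranging from $d^a$ to $d^b$, where $a<b$. The Head-to-Tail limit is $0$. The Tail-to-Head limit is
$$\frac{\big(\min\{\tfrac{1-\kappa}2,\ 1+\kappa-\mu\}-a\big)_+}{b-a}.$$
For example, take $\sqrt d$ classes with counts from $1$ to $d^{0.6}$. Head-to-Tail learning has vanishing error with $d^{1+o(1)}$ bits. The best Tail-to-Head learner with $d^{1.2}$ bits has error tending to $5/12$.

**Two-level profiles.** Here the effect of order is a power of the imbalance factor.

**Corollary 4.2.** *Let $q=1$ and $K=d$. Half of the classes have $n_H=d^{b+o(1)}$ samples and half have $n_T=d^{a+o(1)}$, where $0\le a<b<1/3$. Up to factors $d^{o(1)}$:*

| Order | Classes lost with the memory of one model, $K\,\mathrm{err}^*$ | Bits needed for $K\,\mathrm{err}^*\le1/2$ |
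|---|---|---|
| Head to Tail | $d/n_H^2$ | $d^2/n_H^3$ |
| Alternating | $\mathrm{IF}\cdot d/n_H^2$ | $\mathrm{IF}^2\cdot d^2/n_H^3$ |
| Tail to Head | $\mathrm{IF}^2\cdot d/n_H^2$ | $\mathrm{IF}^3\cdot d^2/n_H^3$ |

**Limitations.** The model is linear and Gaussian, and we do not determine the optimal dependence on $r$. The lower bound applies to every one-pass CL method, but we do not show that an off-the-shelf method attains it. It does not cover the option in [1] of first training on the whole dataset. Our results also do not explain why a random order performed worst in the ablation of [1].

## 5 Conclusion

In the shared-representation model, the price of solving LTR sequentially is a knapsack problem over the early classes. This supports the Head-to-Tail principle of CLTR at the level of test error and quantifies the cost of other orders. Extending the law to nonlinear representations remains open.

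# Appendix

## A Related Works

**Continual learning.** The effect of task order has been analyzed for particular update rules [6, 7, 8], whereas we optimize over all learners. Lifelong representation learning, as in [9], gives sample and buffer bounds when each task has its own predictor. Xu [10] proves memory laws for protective regression updates and shows that revealing the new task after compression can raise the cost. These works do not characterize balanced error in terms of class counts, order and memory.

**Tools.** The single-vector analogue of Lemma 3.5 is the communication bound for estimating correlations [11]. Feldman, Lyu and Talwar [12] prove an approximate data-processing inequality for the spike of a spiked covariance model. Our lemma instead bounds the information about the class codes after the spike is revealed. Its covariance step follows Bauerschmidt and Bodineau [13]. The chains in Algorithm 1 are a form of the block power method [14]. Correcting stored prototypes for feature drift is an established CL technique [15].

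## B Notation and Standard Facts

Information is measured in nats, and $\gamma$ denotes the standard Gaussian law in the relevant dimension. For matrices, $\|\cdot\|$ is the operator norm, $\sigma_r$ is the $r$-th singular value, and $^+$ is the pseudoinverse. The letter $C$ denotes absolute constants. By the choice of $C_0$, the rank $r$ exceeds any fixed multiple of $L$ that we need, and $m\le d$. There are at most $L$ levels.

- **(F1)** [16, Cor. 5.35] For $p\ge p'$, the singular values of a $p\times p'$ standard Gaussian matrix $G$ lie in $\sqrt p\pm(\sqrt{p'}+x)$, except with probability $2e^{-x^2/2}$. In particular, for any shape, $\|G\|+1\le4\sqrt{\max(p,p',r)}$ except with probability $2e^{-r}$.
- **(F2)** [16, Thm. 5.39] There is an integer $C_1$ such that, for $p\ge C_1r$, a $p\times r$ matrix of independent standard Gaussians or uniform signs has singular values in $[\sqrt p/2,2\sqrt p]$, except with probability $2e^{-r}$.
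- **(F3)** [17] Any law $P$ has a coupling with $\gamma$ whose mean squared distance is at most $2\,\mathrm{KL}(P\|\gamma)$. The coupling can be chosen measurably in $P$ [18, Cor. 5.22].
- **(F4)** [19] If $y$ has density $e^{-\psi}$ with $\nabla^2\psi\succeq I/2$, then $\mathrm{Var}f(y)\le2\,\mathbb E\|\nabla f(y)\|^2$.
- **(F5)** [20, Ex. 33.7, Prop. 33.11] Suppose the coordinate pairs of $(x,y)$ are i.i.d. jointly Gaussian with correlation $\rho$, and $x\to y\to S$ is a Markov chain. Then $I(x;S)\le\rho^2I(y;S)$.
- **(F6)** (Donsker–Varadhan) $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$. For an event $E$ this gives $P(E)\le\mathrm{KL}(P\|Q)+2Q(E)$.

## C Proofs

### C.1 Proof of Lemma 3.5

*Proof Sketch.* Conditioning on $M$ bits moves $Y$ by a squared transport distance of order $M$. The posterior of $z$ has bounded covariance, so this displacement cannot align with the fluctuation of $z$. It can align with the posterior mean of $z$, and we remove that effect by adding the mean and its image under $Y$ to the state.

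*Proof.* Note that $h\le\nu^2h\le\delta d$. Put $D=d+s+\nu h$. Completing the square gives
$$u\mid Y,v,z\ \sim\ \mathcal N\Big(\frac{\sqrt s\,v+\sqrt\nu\,Yz}{D},\frac{I_d}{D}\Big),\qquad \Pr[z\mid Y,v]\propto\exp\frac{\|\sqrt s\,v+\sqrt\nu\,Yz\|^2}{2D}.\tag{2}$$

**Step 1: the data alone reveal little about $z$.** Given $v$, we have $u\sim\mathcal N(\bar u,I_d/(d+s))$ with $\mathbb E\|\bar u\|^2=s/(d+s)$. Given $(z,v)$, the matrix $Y$ therefore has mean $\sqrt\nu\,\bar uz^\top$ and independent Gaussian rows of covariance $I+\nu zz^\top/(d+s)$. With $\rho=\nu h/(d+s)$,
$$\varepsilon:=\mathbb E\,\mathrm{KL}(P_{Y|z,v}\|\gamma)=\frac{\nu hs}{2(d+s)}+\frac d2\big(\rho-\ln(1+\rho)\big)\le\frac{h\delta}2.$$
Since $z$ and $v$ are independent,
$$I(z;Y,v)+\mathbb E\,\mathrm{KL}(P_{Y|v}\|\gamma)=\varepsilon.\tag{3}$$

**Step 2: the posterior covariance is bounded.** Given $z$, the rows of $Y$ are independent $\mathcal N(0,I+\nu zz^\top/d)$. By (F1), except with probability $2e^{-h/2}$, the spectrum of $Y^\top Y$ lies in
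$$\big[(\sqrt d-2\sqrt h)^2,\ (1+\nu h/d)(\sqrt d+2\sqrt h)^2\big].$$
The spectrum of $\nu Y^\top Y/D$ then has diameter at most $8\sqrt\delta+2\delta\le1/2$. Let $\Omega$ be the event that this diameter is at most $1/2$.

Since $\|z\|^2$ is constant, on $\Omega$ the posterior in (2) is proportional to $\exp(z^\top Jz/2+y_0^\top z)$ for some $y_0$ and some $0\preceq J\preceq I/2$. Fix such $(Y,v)$ and draw $y\sim\mathcal N(J^{1/2}z,I)$. Given $y$, the coordinates of $z$ are independent, with mean vector $\tanh(J^{1/2}y+y_0)$. Up to a constant, the negative log-density of $y$ is
$$\|y\|^2/2-\textstyle\sum_i\ln\cosh\big((J^{1/2}y+y_0)_i\big),$$
whose Hessian is at least $I-J\succeq I/2$. The law of total variance and (F4) give $\mathrm{Var}(a^\top z)\le\|a\|^2+2\|J\|\|a\|^2$ for every $a$. Hence
$$\mathrm{Cov}(z\mid Y,v)\preceq2I\quad\text{on }\Omega.\tag{4}$$

**Step 3: enlarging the state.** Round the entries of $\mathbb E[z\mid Y,v]$ toward zero to multiples of $1/h$, and call the result $\tilde z$. Put $\zeta=z-\tilde z$. The rounding error has norm at most $1$, so by (4),
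$$\|\zeta\|^2\le4h,\qquad \mathbb E[\zeta\zeta^\top\mid Y,v]\preceq3I\ \text{ on }\Omega.\tag{5}$$
With fresh $\xi\sim\mathcal N(0,I_d)$, define $w=Y\tilde z+\xi$ and $A=(v,S,\tilde z,w)$. We have $\mathbb E\|Y\tilde z\|^2\le h\,\mathbb E\|Y\|_F^2\le2h^2d$. The Gaussian maximum-entropy bound therefore gives
$$I(Y;A\mid v)\le M+h\ln(2h+1)+\tfrac d2\ln(1+2h^2).$$
Together with (3), this yields
$$\mathbb E\,\mathrm{KL}(P_{Y|A}\|\gamma)\le M':=M+Cd\ln d.$$

**Step 4: two couplings.** Apply (F3) conditionally on $A$. This generates from $(Y,A)$ and fresh randomness a matrix $Y_1\sim\gamma$, independent of $A$, such that $\Delta=Y-Y_1$ has $\mathbb E\|\Delta\|_F^2\le2M'$.

The pair $(A,Y_1)$ is conditionally independent of $z$ given $(Y,v)$. We use (5) on $\Omega$. Off $\Omega$ we use Cauchy–Schwarz and $\mathbb E\|\Delta\|_F^4\le C(dh)^2$. This gives
$$\mathbb E\|\Delta\zeta\|^2\le6M'+Cdh^2e^{-h/4}\le6M'+Cd.\tag{6}$$

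By (3) and data processing,
$$\mathbb E\,\mathrm{KL}(P_{Y_1|A,z}\|\gamma)=I(Y_1;z\mid A)\le\varepsilon.$$
Apply (F3) again, conditionally on $(A,z)$. This generates from $(Y_1,A,z)$ and fresh randomness a matrix $Y_2\sim\gamma$, independent of $(A,z)$, with $\mathbb E\|Y_1-Y_2\|_F^2\le2\varepsilon$. By (5) and (6),
$$\mathbb E\|(Y-Y_2)\zeta-\xi\|^2\le3\,(6M'+Cd+8h\varepsilon+d).\tag{7}$$

**Step 5: revealing $u$.** Let $\beta=\sqrt{\nu/D}$. By (2),
$$u':=\sqrt D\,u-\frac{\sqrt s\,v+\sqrt\nu\,w}{\sqrt D}=\beta(Y\zeta-\xi)+g',$$
where $g'$ is standard Gaussian and independent of $(Y,z,\xi,A,Y_1,Y_2)$. Given $A$, the vectors $u$ and $u'$ determine each other.

Condition on $(A,z)$, which fixes $\zeta$. Let $P$ be the law of $u'$ and let $Q$ be the law of $\beta Y_2\zeta+g'$. Then $Q=\mathcal N(0,(1+\rho')I_d)$, where $\rho'=\beta^2\|\zeta\|^2\le4\nu h/d\le1/100$. Joint convexity of relative entropy gives
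$$\mathrm{KL}(P\|Q)\le\tfrac{\beta^2}2\,\mathbb E\big[\|(Y-Y_2)\zeta-\xi\|^2\,\big|\,A,z\big].$$
Applying (F6) with $f=\ln(dQ/d\gamma)$ gives
$$\mathrm{KL}(P\|\gamma)\le2\,\mathrm{KL}(P\|Q)-\tfrac d2\ln(1-\rho'^2)\le2\,\mathrm{KL}(P\|Q)+16h\delta.$$
Now average over $(A,z)$, and use (7), $\beta^2\le\nu/d$ and $\nu h\le d$:
$$I(z;u\mid A)\le\mathbb E\,\mathrm{KL}(P\|\gamma)\le C\big(\nu M/d+\nu\ln d+h\delta\big).$$
Finally, $I(z;S,u)\le I(z;A)+I(z;u\mid A)$, and $I(z;A)\le\varepsilon$ by (3). ∎

### C.2 Proofs of Theorem 3.6 and Proposition 3.3

*Proof Sketch.* Accuracy requires information about the codes. We bound this information with Lemma 3.5, one level and one latent coordinate at a time.

We may fix the learner's randomness. Write $\mathrm{acc}_k=\Pr[\varphi(x_k)=k]$. Let $\pi_k$ be the probability that $\varphi$ outputs $k$ on a test point generated from $U$ and a fresh code, so that $\sum_k\pi_k=1$. By (F6), $\mathrm{acc}_k\le2\pi_k+I(z_k;\varphi,U)$. The codes are independent, so every set $\mathcal G$ of classes, with codes $Z_{\mathcal G}$, satisfies
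$$\sum_{k\in\mathcal G}\mathrm{acc}_k\le2+I(Z_{\mathcal G};\varphi,U).\tag{8}$$

*Proof of Theorem 3.6.* Let $\mathcal G$ be the set of classes of level $n$ in $\mathcal E(1/\Gamma)$, and suppose $h=|\mathcal G|\ge1$. Let $t$ be the last task containing one of them, so that $nN_t\le d/\Gamma$. Given $U$, later tasks are independent of $(Z_{\mathcal G},S_t)$. Hence $I(Z_{\mathcal G};\varphi,U)\le I(Z_{\mathcal G};S_t,U)$.

For $i\in[r]$, let $u_i$ be column $i$ of $U$, and let $z^i\in\{\pm1\}^h$ collect coordinate $i$ of the codes in $\mathcal G$. Let $\mathcal R_i$ consist of all other columns of $U$ and all other code entries. The chain rule and independence give
$$I(Z_{\mathcal G};S_t,U)\le\sum_{i=1}^rI(z^i;S_t,u_i\mid\mathcal R_i).$$

Fix $\mathcal R_i$. Extend each class of $\mathcal G$ to $2n$ samples, with the learner ignoring the additions. After the known columns are subtracted, a sample of class $k$ is $\sqrt\lambda\,z_{k,i}u_i$ plus standard noise.

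The normalized class sums over $\mathcal G$ form the matrix $Y$ of Lemma 3.5, with $\nu=2\lambda n$. The other $N'$ samples in the first $t$ tasks have known signs. Their normalized signed sum is $v$, with $s=\lambda N'$; if $N'=0$, let $v$ be pure noise. The residuals of the samples are independent of $(Y,v,u_i,z^i)$. Thus $S_t$ is a randomized function of $(Y,v)$.

Since $s+\nu h\le2\lambda N_t$, we have $\delta\le4\lambda^2/\Gamma\le1/400$. Lemma 3.5, (8) and $M\ge d$ give
$$\sum_{k\in\mathcal G}\mathrm{acc}_k\le2+Cr\Big(\frac{2\lambda nM}d+2\lambda n\ln d+\frac{4\lambda^2h}\Gamma\Big)\le\frac hr+\frac{r^3nM}d.$$
Put $j=\min(h,\lceil2r^3nM/d\rceil)$. Then
$$\sum_{k\in\mathcal G}(1-\mathrm{acc}_k)\ge(1-1/r)(h-j).$$
Any $j$ classes of $\mathcal G$ cost at most $3r^3M$ in total. Choosing such classes at every level gives a set $\mathcal J$ of cost at most $3r^3LM\le\Gamma M$. The numbers $h-j$ therefore sum to at least $K\Phi(1/\Gamma,\Gamma M)$. ∎

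*Proof of Proposition 3.3.* Let $Z$ denote all the codes. The first bound is (8), because $I(Z;\varphi,U)=I(Z;\varphi\mid U)\le M$.

Given $Z$, every test point $x_k$ has the same law $\mathcal N(0,(1+\lambda r/d)I_d)$. In particular, it is independent of $Z$. By (F6),
$$\sum_k\mathrm{acc}_k\le2+\sum_kI(x_k;\varphi)\le2+\sum_kI(x_k;\varphi\mid Z).$$
Given $Z$, apply (F5) to the chain $x_k\to Uz_k\to\varphi$. This bounds each term by $(\lambda r/d)\,I(U;\varphi\mid Z)$. The last information is at most $M$. It is also at most half the expected signal energy of the training set, which is $\lambda rN/2$. ∎

### C.3 Proof of Theorem 3.8

*Proof Sketch.* The lower bound is Theorem 3.6. For the upper bound, each round of a chain doubles its squared overlap with $U$ until the overlap saturates. Step 4 of the algorithm then recovers every stored class mean. A counting argument shows that the unanchored classes are essentially the early ones.

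*Proof.* Put $c=1/36$. We work on the events given by (F1) and (F2), and add up their failure probabilities at the end.

The split is the standard Gaussian one. Apply a $4\times4$ orthogonal matrix with first column $(\frac12,\frac12,\frac12,\frac12)$ to the normalized class sum and three fresh standard Gaussian vectors. Then replace each of the first three outputs $y$ by $\sqrt{n/n_k}\,y+\sqrt{1-n/n_k}\,g$, with fresh $g$.

**Lemma C.1.** *Let $X\in\mathbb R^{p\times r}$, $p\ge r$, have singular values in $[1/2,2]$. Let $H$ have $r$ rows and $\sigma_r(H)\ge\tau\ge100\sqrt r$, and let $G$ be standard Gaussian. Except with probability $4e^{-r}$, for every $\|E\|\le1$, an orthonormal basis $W$ of $\mathrm{col}(XH+G+E)$ satisfies*
$$\sigma_r(W^\top X)\ge c\min(1,\tau/\sqrt p).$$

*Proof.* For a unit vector $x$, the column space contains $y=Xx+(G+E)H^+x$. The ranges of $X$ and $H^+$ have dimension $r$, so (F1) gives
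$$\|X^\top(G+E)H^+\|\le8\sqrt r/\tau,\qquad\|(G+E)H^+\|\le4\sqrt p/\tau.$$
Hence $\langle Xx,y\rangle\ge1/4-0.08\ge1/6$ and $\|y\|\le6\max(1,\sqrt p/\tau)$. Conclude with $\|W^\top Xx\|\ge\langle Xx,y\rangle/\|y\|$. ∎

**Step 1: quality of a chain.** Consider chain $(n,b)$ and put $\nu=\lambda n/4$, so that $\nu^2b\ge r^2d$. Condition on $U$ and the codes. The classes used in each round depend only on the counts, so (F2) applies to their code matrix $Z$, as well as to $U$.

Let $W_j$ be the basis of $\mathrm{col}(P)$ after round $j$, and let $\alpha_j=\sigma_r(W_j^\top U)^2$. We claim that
$$\alpha_j\ge c^4\min(1,\ \nu b/d,\ 2^j\nu/d).\tag{9}$$
For $j=0$, apply Lemma C.1 with $X=U$, $H=\sqrt\nu Z$ and $\tau=\sqrt{\nu m}/2$.

In round $j\ge1$, the basis $W_{j-1}$ is independent of the current noise. Hence
$$F=(Z^\top/\sqrt b)\,(\sqrt{\nu b}\,U^\top W_{j-1})+G+E,$$
with $G$ standard Gaussian and rounding error $\|E\|\le1$. Let $R$ be the basis of $\mathrm{col}(F)$. Lemma C.1 with $p=b$ gives
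$$\sigma_r(\sqrt\nu ZR)^2\ge\tau_j^2:=c^2\nu b\min(1,\nu\alpha_{j-1}).$$
The basis $R$ is independent of the noise in the current $Y^{(2)}$. Thus $\mathrm{col}(P)$ is the column space of $[Y^{(2)}]R=U(\sqrt\nu ZR)+G'+E'$, where $G'$ is standard Gaussian and $\|E'\|\le1$. A second application gives
$$\alpha_j\ge c^2\min(1,\tau_j^2/d)\ge\min\big(c^4,\ c^4\nu b/d,\ c^4r^2\alpha_{j-1}\big).$$
Both applications are valid: by the induction hypothesis, $\nu b\alpha_{j-1}$ and $\tau_j^2$ are at least $c^6\min(\nu r,r^2)\ge10^4r$. Since $c^4r^2\ge2$, this proves (9).

We have $2^{L-2}\ge d$, so $\nu\alpha_{L-2}\ge c^4\min(\nu,r^2)\ge1$. The backbone $W$ and read-out $V$ of the completed chain therefore satisfy
$$\sigma_r(W^\top U)^2\ge c^4\min(1,nb/d),\qquad V=UH+\Xi,\qquad\sigma_r(H)\ge c\sqrt{nb}.\tag{10}$$
Here $H=\sqrt\nu ZR$ comes from the last round. Conditionally on $U$, the codes and all first and second copies, $\Xi$ is a standard Gaussian matrix with at most $m$ columns, plus an error of norm at most $1$. This conditioning fixes every backbone.

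**Step 2: which chains are complete.** If $Q_n(t)\ge r^2$, some $b\in\{m,2m,\dots\}$ lies between $Q_n(t)/(2L)$ and $Q_n(t)/L$. If also $n^2Q_n(t)\ge r^3d$, then chain $(n,b)$ exists, is complete by task $t$, and has $b\ge Q_n(t)/r$. By (1), the chain used for an anchored class $k$ therefore has $nb\ge d/n_k$.

The levels with fewer than $r^2$ classes contain at most $r^3$ classes in total. By Assumption 3.7, whenever $tq\ge r^4$, some level $n$ has
$$Q_n(t)\ge r^2,\qquad nQ_n(t)\ge N_t/(2rL)\ge N_t/r^2.\tag{11}$$
Taking $t=T$ shows that the chain supplying the final read-out has $nb\ge N/r^3\ge r^5d$. Its matrix $H$ thus has $\sigma_r(H)\ge r^2\sqrt d$.

**Step 3: every stored class is recognized.** Let $p_k=m$ for anchored $k$, and $p_k=\max(m,\lceil d/n_k\rceil)$ for $k\in\mathcal J$. By (10) in the first case and (F2) in the second,
$$a_k:=\sigma_r(W_k^\top U)\ge c^2\max\big(n_k^{-1/2},\sqrt{p_k/d}\big).\tag{12}$$
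Write $f_k=\sqrt{\nu_k}\,W_k^\top Uz_k+e_k$. Let $\Pi$ project onto $\mathrm{col}(W_k^\top V)$, which has dimension at most $m$. The noise of the fourth copy is independent of $(W_k,V)$. Hence (F1) gives
$$\|\Pi e_k\|\le4\sqrt m,\qquad\|W_k^\top\Xi\|\le4\sqrt{p_k},\qquad\|\Xi\|\le4\sqrt d.$$

Let $\varrho=1/(r\sqrt d)$. The point $x^*=H^+z_k$ has norm at most $\varrho$, and
$$f_k/\sqrt{\nu_k}-W_k^\top Vx^*=e_k/\sqrt{\nu_k}-W_k^\top\Xi x^*.$$
Projection onto a closed convex subset of the range of $\Pi$ factors through $\Pi$ and is nonexpansive. Therefore
$$\|W_k^\top V(\hat x_k-x^*)\|\le4\sqrt{m/\nu_k}+4\varrho\sqrt{p_k}.$$
Substituting $V=UH+\Xi$ gives $a_k\|H\hat x_k-z_k\|\le4\sqrt{m/\nu_k}+12\varrho\sqrt{p_k}$. By (12), and since $\lambda$ and $r$ are large,
$$\|V\hat x_k-Uz_k\|\le2\|H\hat x_k-z_k\|+\frac4r\le\frac{16}{c^2}\sqrt{\frac{C_1r}\lambda}+\frac{28}{c^2r}\le\frac{\sqrt r}8.$$

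By Hoeffding's inequality, all pairs of codes differ in at least $r/4$ places, except with probability $K^2e^{-r/8}$. Then $\|Uz_j-Uz_k\|\ge\sqrt r/2$ for $j\ne k$. The true mean of each stored class thus lies on the correct side of each of its decision hyperplanes, at distance at least $\sqrt{\lambda r}/8$. Its test error is at most $Ke^{-\lambda r/128}$.

**Step 4: choosing $\mathcal J$.** Let $B=M/\Gamma$ and $\ell=K\Phi(\Gamma,B)$, and let $\mathcal J_0\subseteq\mathcal E(\Gamma)$ attain the minimum in Definition 3.4. Keep the unanchored classes of $\mathcal J_0$. Also keep the unanchored classes of all tasks with $tq<r^4$, at cost at most $r^4d$. Call the remaining unanchored classes outside $\mathcal E(\Gamma)$ *exceptional*.

Fix a level $n'$ containing exceptional classes. Let $k$ be the last of them and put $t=t(k)$. Take $n$ from (11), and write $Q=Q_n(t)$ and $Q'=Q_{n'}(t)$. Since $k$ is not $\Gamma$-early,
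$$n_knQ\ge n_kN_t/r^2>r^6d.\tag{13}$$
Since $k$ is not anchored, it follows that $n^2Q<r^3d$. This has two consequences.

- We have $n<n_k/r^3$, so $2n\le n'$. Every class of level $n$ therefore costs more than every class of level $n'$.
- We have $2nN_t\le2r^2n^2Q<\Gamma d$. All $Q$ classes of level $n$ in the first $t$ tasks therefore belong to $\mathcal E(\Gamma)$.

Level $n'$ has at most $Q'$ exceptional classes. If $Q'<r^2$, keep them, at cost at most $r^2d$. Otherwise $n'^2Q'<r^3d$, because $k$ is not anchored. Since $n_kn\le n'^2$, (13) then gives $Q'<Q/r^3$. There are two cases.

- If $\mathcal J_0$ contains at least half of the $Q$ classes, keep the exceptional classes. They cost at most $2B/r^3$.
- Otherwise $\ell\ge Q/2$. Discard the exceptional classes, which number at most $2\ell/r^3$.

Summing over levels, the kept set $\mathcal J$ costs at most $2B+2r^4d$, and at most $(1+1/r)\ell$ classes are discarded.

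**Step 5: memory and failure probability.** By (F1), all split vectors have norm polynomial in $dN$. Every stored number is then a polynomially bounded multiple of $(dK)^{-2}$, so it fits in $r$ bits. On overflow, the learner outputs an arbitrary classifier. Bases are recomputed from the stored matrices when needed.

There are at most $L^2$ chains. Each stores at most four matrices of at most $(d+K)m$ entries, which takes at most $r^5(d+K)$ bits in total. The prototypes take at most $r\big(K(m+1)+2B+2r^4d\big)$ bits. The sum is at most $M$.

We used (F1) and (F2) at most $C(L^3+K)$ times. These failures, the failure of code separation and the test error of Step 3 together contribute at most $e^{-r/10}$. The discarded classes contribute at most $(1+1/r)\Phi(\Gamma,M/\Gamma)$. ∎

### C.4 Proofs of the Corollaries

*Proof of Corollary 3.9.* (a) In sorted order, $N_t\ge(t/T)N$. If task $t$ contains a $\Gamma$-early class, then $t/T\le\Gamma d/(n_{\min}N)$. This bounds $\Phi(\Gamma,M/\Gamma)$, and Theorem 3.8 applies.

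(b) Let $\Phi^\downarrow$ and $N_t^\downarrow$ refer to the sorted stream before scaling. We first show that
$$\Phi^\downarrow(\theta,B)\le\Phi(3\theta,B)\qquad\text{whenever }N\ge2\theta d.\tag{14}$$
We may assume that the sorted stream has a $\theta$-early class. The last such class ends some task $t$. Writing $n$ for its count, we have $tqn\le N_t^\downarrow\le\theta d/n$. There are at most $tq$ early classes, each of cost at most $d/n$.

Let $t'$ be the first task with $N^\downarrow_{t'}\ge2\theta d/n$. Each task after $t$ adds at most $qn\le\theta d/n$ samples, so $N_{t'}^\downarrow\le3\theta d/n$. Also $(t'-t)qn\ge\theta d/n\ge tqn$, so $t'\ge2t$.

In the original order, the first $t'$ tasks hold at most $N_{t'}^\downarrow$ samples. They include at least $(t'-t)q\ge tq$ classes of size at most $n$. These classes are $3\theta$-early, and each costs at least $d/n$. This proves (14).

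Multiplying the counts by $2\Gamma$ lowers all costs, and the $\Gamma$-early classes after scaling are exactly the $1/(4\Gamma)$-early classes before it. Theorem 3.8 and (14) give
$$\mathrm{err}_\downarrow^*(\Gamma^2M)\le(1+1/r)\,\Phi(1/\Gamma,\Gamma M)+e^{-r/10}.$$
Theorem 3.6 completes the proof. ∎

*Proof of Corollary 4.1.* In a prefix of at least $r^4$ classes, consider the $r^4$ classes closest in position to the largest one. For large $d$, the Lipschitz condition gives each of them at least a third of the largest count. Deleting $r^3$ classes thus removes at most $3N_t/r$ samples, so Assumption 3.7 holds.

Fix $\epsilon>0$. By the Lipschitz condition and $q=o(K)$, uniformly over $k\ge\epsilon K$,
$$n_k=d^{f(k/K)+o(1)},\qquad N_{t(k)}=d^{\kappa+\bar f(k/K)+o(1)}.$$
In particular, Theorem 3.8 applies. For both $\theta=\Gamma$ and $\theta=1/\Gamma$, such a class is early if $f+\bar f<1-\kappa-\epsilon$ at $k/K$. It is not early if $f+\bar f>1-\kappa+\epsilon$.

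Both budgets in Theorem 3.8 equal $d^{\mu+o(1)}$. The classes with $f>1+\kappa-\mu+\epsilon$ cost at most $d^{\mu-\epsilon+o(1)}$ in total, so all of them fit. Of the classes with $f<1+\kappa-\mu-\epsilon$, at most $d^{\kappa-\epsilon+o(1)}=o(K)$ fit. Let $d\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Corollary 4.2.* We have $N\ge dn_H/2\ge\Gamma d$. In each of the three orders, any $r^3$ classes hold a vanishing fraction of the samples of a prefix with at least $r^4$ classes. Theorem 3.8 therefore applies. For $\theta=\Gamma^{\pm1}$, the early classes are as follows, up to factors $d^{o(1)}$.

- Head to Tail: the first $d/n_H^2$ Head classes, each of cost $d/n_H$.
- Alternating: the first $d/(n_Hn_T)$ Tail classes, each of cost $d/n_T$, together with fewer and cheaper Head classes.
- Tail to Head: the first $d/n_T^2$ Tail classes, each of cost $d/n_T$.

Their total cost is at least $d^{2-3b-o(1)}$, and $2-3b>1$. A budget of $d^{1+o(1)}$ therefore saves a vanishing fraction of them, which gives the number of lost classes.

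If $M/\Gamma$ covers the cost of $\mathcal E(\Gamma)$, then $K\,\mathrm{err}^*(M)\le Ke^{-r/10}\le1/2$. If $M\ge d$ and $\Gamma M$ does not cover the cost of $\mathcal E(1/\Gamma)$, then $K\,\mathrm{err}^*(M)\ge1-1/r>1/2$. Since $\mathrm{err}^*$ is nonincreasing in $M$, this gives the required memory. ∎
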